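# Maintaining Approximate Multicommodity Flow in Almost-Linear Time per Offline Rerouting

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a deterministic algorithm for multicommodity flow in a directed network in which edges fail and recover, capacities and costs change, and commodities arrive and leave. The cost budget is given, and the instance is assumed to be feasible after every update. The algorithm stores a reservation for each commodity on each edge. The reservations obey the capacities and the budget. Edge by edge, up to relative error $\epsilon$ and a polynomially small additive error, they agree with a flow that ships a $(1-\epsilon)$-fraction of every demand.

Suppose there are at most $m$ nodes and edges and $k$ commodities at any time, and $\epsilon\ge 1/m$. Then $Q$ updates, $K$ of which are arrivals, take
$$O(Q\log m)+m^{1+o(1)}\left(K\epsilon^{-2}+R^*\epsilon^{-3}\right)\log(2k)$$
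arithmetic operations. Here $R^*$ is the least amount of rerouting with which an operator who knows the future can keep the flow feasible, where moving one whole commodity counts as one.

If the network only deteriorates, then $R^*=0$, and all the failures together cost about as much as one static computation. Any algorithm that stores its solution explicitly needs $\Omega(m(K+R^*))$ time in the worst case.

## 1 Introduction

In the multicommodity flow problem, several commodities share the edges of one network, and each must be shipped from its source to its sink within the capacities and a cost budget. In a communication network this problem is never solved only once. Links go down and come back, and connections open and close.

Kamath, Palmon and Plotkin [15] singled out the ability to absorb such changes as perhaps the most important property of their distributed algorithm. It can run indefinitely without a global reset, as long as the instance stays feasible. Their bound on the delay caused by one failure, however, equals their bound for solving the problem from scratch. This leaves open what resilience has to cost.

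In this paper we answer that question for total running time. We compare against a *schedule*, which is a sequence of feasible flows, one after each update, chosen with knowledge of all the updates. Whenever a schedule moves a fraction $\rho$ of some commodity to other paths, we count $\rho$ reroutings. Let $R^*$ be the least total for any schedule. Our algorithm knows neither the future nor $R^*$. For constant $\epsilon$ and polynomially many commodities, it spends $m^{1+o(1)}$ time per arrival, $m^{1+o(1)}$ time per offline rerouting, and logarithmic time per update (Theorem 3.1). A single path can have $\Omega(m)$ edges, so this is essentially the time the offline operator may need just to write its changes down (Theorem 5.2).

The result is new in several cases where $R^*=0$.

- *Failures only.* The last flow is feasible throughout, so the total time is $O(Q\log m)+km^{1+o(1)}\epsilon^{-2}\log(2k)$. For integer data, a further factor of $\epsilon^{-1}$ and a logarithm let us drop the budget and track the maximum concurrent flow or the minimum cost (Theorem 4.2).
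- *Unreliable links.* Some unknown set of edges fails and recovers arbitrarily often, and the remaining edges can carry the demands. The same bound holds.
- *Connections of unknown duration.* If the connections can be routed offline without ever being moved, each costs $m^{1+o(1)}\epsilon^{-2}\log(2k)$ amortized time.

Recomputing only when the current flow is damaged does not give such bounds. In a chain of pairs of parallel edges, an adversary can delete the busier edge of each pair in turn. This damages the flow $\Omega(m)$ times although $R^*=0$.

The result has limits. The bounds are amortized. The algorithm is not local in the sense of [15]: commodities interact only through the prices and loads of edges, but each uses a data structure that spans the network. What is stored is an edge-by-edge approximation of a flow. An exactly conserved flow for a given commodity costs one more maximum flow computation. Finally, the budget must be supplied when updates go in both directions. Removing this requirement would give an almost-linear time algorithm for triangle detection (Theorem 4.3).

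Local algorithms that tolerate changes were introduced by Awerbuch and Leighton [4, 5], and Awerbuch and Khandekar [3] gave a stateless algorithm. These bound the time to converge, in a manner that does not improve when little rerouting is needed. For static directed networks, Chen, Graur and Sidford [10] achieve $km^{1+o(1)}\epsilon^{-1}$ time. Their dependence on $\epsilon$ is better than ours, but the whole cost would recur at each recomputation. For a single commodity, almost-linear total time is known under insertions only [11], and for the optimal value under deletions only [9]. In fully dynamic undirected graphs, the multicommodity flow value can be approximated within a factor of $m^{o(1)}$ [13, 9]. Partially dynamic algorithms for explicitly given positive linear programs appear in [8]. We know of no earlier $(1-\epsilon)$-approximation for directed multicommodity flow with almost-linear total time per commodity, even under deletions only.

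The closest work on our benchmark concerns recourse rather than time. Awerbuch, Azar, Plotkin and Waarts [2] route unsplittable connections of unknown duration with logarithmic congestion and logarithmically many reroutings each. Bhattacharya, Buchbinder, Levin and Saranurak [7] maintain approximate solutions of packing-covering programs with $\ell_1$ movement within a factor $O(\epsilon^{-1}\log(n/\epsilon))$ of the offline optimum, for $n$ variables. They leave the combination with small update time as a research direction. We bound the time in terms of offline rerouting. We do not claim their bound on $\ell_1$ movement.

The algorithm works as follows. Overloaded edges raise their prices. Each commodity keeps a preflow, as in [15], determined by these prices and by heights on the nodes. It removes excess by raising all the heights on one side of a cut. It also records what it has paid at the rising prices. When its spending reaches a fixed allowance, it discards its state and starts again, without telling the other commodities.

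Several ingredients come from elsewhere. Congestion prices are standard [18, 12]. The cut data structure, and its use to increase a dual barrier potential, are due to van den Brand et al. [9]. Our cut step is close to the weight balancing of Li [16] and Li and Wice [17]. The profit from pricing a constraint only when it is violated by a margin is used in [7]. Competing with a changing benchmark [14], and restarting in order to do so [6], are familiar from online learning.

What is new is that one quantity, a commodity's spending, controls both its running time and its regret, and triggers its restarts. A commodity that starts from scratch pays little more than any fixed path would. If the schedule moves it in the meantime, the loss is at most one allowance. Thus the algorithm never has to discover which commodities the schedule moved.

## 2 Preliminaries and Definitions

The network is a directed graph on a fixed set of nodes. A known number $m\ge2$ bounds the number of nodes and the number of edges present at any time. Commodity $i$ has a source $s_i$, a sink $t_i\neq s_i$ and a demand $d_i>0$. At most $k$ commodities are present at any time.

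We treat capacities and costs in one way. The edges are partitioned into *resources*. Resource $r$ has a capacity $u_r\ge0$, and edge $e$ has a coefficient $a(e)\ge0$. Nonnegative vectors $f_i$ on the edges *obey the capacities* if
$$\sum_{e\in r}a(e)\sum_i f_i(e)\le u_r\qquad\text{for every }r.$$
The instance is *feasible* if some $s_i$–$t_i$ flows of values $d_i$ obey the capacities.

To encode the minimum-cost problem with budget $B$, replace each edge by two edges in series. The first has coefficient 1 and is a resource by itself, with the original capacity. The second has the original cost as its coefficient, and belongs to one common resource of capacity $B$. For an undirected edge, use two opposite copies whose first halves share a resource. By subdividing, we may also assume that no two edges have the same pair of endpoints. These reductions change $m$ and the number of updates by a constant factor.

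Initially there are no edges and no commodities. An *update* inserts or deletes an edge, changes a coefficient or a capacity, or adds or removes a commodity. A recovered edge counts as a new edge. A change of demand counts as a removal followed by an arrival. We write $Q$ for the number of updates and $K$ for the number of arrivals. Updates may depend on the algorithm's past behavior.

A *schedule* specifies, for each update $j$ and each commodity $i$ present after it, a probability distribution $\mu_i^j$ on the $s_i$–$t_i$ paths of the current graph. The flows $d_i\mu_i^j$ must obey the current capacities. The *rerouting* of the schedule is
$$R=\sum_{j}\sum_i\sum_P\max\{0,\ \mu_i^{j-1}(P)-\mu_i^j(P)\},$$
where $i$ ranges over the commodities present both before and after update $j$. Let $R^*$ be the minimum of $R$ over all schedules.

An *$\epsilon$-solution* consists of *reservations* $y_i(e)\ge0$ that obey the capacities and have the following property. For every $i$ there is an $s_i$–$t_i$ flow $f_i$ of value at least $(1-\epsilon)d_i$, possibly containing cycles, such that
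$$(1-\epsilon)\,y_i(e)-\epsilon d_i/m^2\ \le\ f_i(e)\ \le\ y_i(e)\qquad\text{for every }e.$$
For a subdivided edge we take the smallest reservation among its parts. The nonzero reservations are stored explicitly. Throughout, $1/m\le\epsilon\le1$, and arithmetic operations and comparisons take unit time.

We use the dynamic minimum ratio cut data structure of [9, Section 5], whose interface is Definition 5.2 there and is restated in [17, Section 4.1]. Below, $\partial S$ is the set of edges with exactly one endpoint in $S$, and a function applied to a set denotes a sum.

**Theorem 2.1 ([9])** Let $H$ be a connected undirected graph with $O(m)$ nodes and edges and with weights $w(e)\in[m^{-O(1)},m^{O(1)}]$. Let the nodes have polynomially bounded values $b(v)$ that sum to zero, and heights $h(v)$. Let $\eta>0$. For some $\alpha=m^{o(1)}$, $\alpha\ge1$, there is a deterministic data structure with the following properties.

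1. It supports inserting or deleting an edge, moving an amount of $b$ between two nodes, and reading a height.
2. It maintains a set $S$ implicitly, and the numbers $b(S)$ and $\omega\ge w(\partial S)$ explicitly, such that
$$\frac{b(S)}{\omega}\ \ge\ \frac1\alpha\max_{S'}\frac{b(S')}{w(\partial S')}.$$
3. The operation *Raise* adds $\eta/\omega$ to every height in $S$. It returns a set of edges containing every edge $e=vv'$ for which $w(e)(h(v)-h(v'))$ has changed by at least $\eta$ since $e$ was last inserted or returned.
4. Initialization and $T=m^{O(1)}$ operations take $(m+T)m^{o(1)}$ time. The first $J$ calls of *Raise* return at most $(m+J)m^{o(1)}$ edges in total.

In the notation of [9], the gradient is $-b$, the potential vector is $h/\eta$, the detection threshold is constant, and *Raise* is ToggleCut.

## 3 The Flow in a Changing Network

This section proves the main result, using the implementation given in Section 5.

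**Theorem 3.1** Suppose that the instance is feasible after every update. There is a deterministic algorithm that holds an $\epsilon$-solution after every update and runs in total time
$$O(Q\log m)+m^{1+o(1)}\left(K\epsilon^{-2}+R^*\epsilon^{-3}\right)\log(2k).$$

**The Algorithm** Set
$$\gamma=\frac{\epsilon}{12},\qquad \delta=\Big(\frac{\gamma}{m}\Big)^3,\qquad \lambda=\ln\frac1\delta,\qquad M=\frac{m(\lambda+2)}{\gamma},\qquad \eta=\frac{\gamma}{8\alpha}.$$
We call $M$ the *allowance*. Since $m/\gamma\ge24$, we have
$$4\eta\le\gamma/2,\qquad m\le\gamma M/2,\qquad 2M\le1/\delta. \tag{1}$$
Define
$$\psi(\ell)=\begin{cases}1&\ell\le1,\\ 1/\ell&1\le\ell\le1/\delta,\\ \delta&\ell\ge1/\delta.\end{cases}$$

Each edge has a *price* $p(e)$, which is zero when the edge is inserted and never decreases. The lifetime of each commodity is divided into *epochs*, the first of which starts on arrival. We describe one epoch of one commodity, omitting the index $i$.

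The edges present at the start of the epoch are *live*. They may later be *retired*. Edges inserted during the epoch are ignored until the next one. The *charge* $c(e)$ is $d$ times the increase in $p(e)$ since the epoch began. Each node has a height $h(v)$, initially zero. The *slack* of an edge $e$ directed from $v$ to $v'$ is
$$\ell(e)=c(e)-h(v)+h(v').$$

A live edge has a *weight* $w(e)$. This is the value that $\psi(\ell(e))$ had when the edge was last refreshed, and is initially 1. A retired edge has weight $\delta$. The reservation is
$$y(e)=\frac{d\,w(e)}{1+4\gamma}\quad\text{if $e$ is live},\qquad y(e)=0\quad\text{otherwise}.$$

Let $H$ be the undirected graph formed by the live and retired edges, together with a star that joins one new node to all the others by edges of weight $\delta$. It is connected and has at most $2m$ edges. The *preflow* is $x(e)=w(e)-\delta$, which vanishes on all edges of $H$ that are not live. The *excess* $\mathrm{Ex}(v)$ is the preflow entering $v$ minus the preflow leaving $v$, plus $1-\delta$ if $v=s$, and minus $1-\delta$ if $v=t$. The commodity keeps the data structure of Theorem 2.1 for $H$, with $b=\mathrm{Ex}$.

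When the charge of a live edge grows by $\Delta$, the commodity *pays* $w(e)\Delta$. Payments are entered lazily in an *account* $A$, which is zero at the start of the epoch. To *refresh* a live edge $e$, the commodity does the following.

- It adds to $A$ what it has paid on $e$ since the previous refresh. The start of the epoch counts as a refresh.
- If $e$ has been deleted from the network or $c(e)\ge1/\delta$, it retires $e$. Otherwise it sets $w(e)=\psi(\ell(e))$.
- It updates $y(e)$ and the two affected excesses, and deletes and reinserts $e$ in the data structure.

When an edge is deleted from the network, every commodity for which it is live refreshes it. After each update, the algorithm performs the following *steps*, in any order, until neither applies.

*Cut step.* This applies to a commodity whose data structure has $\mathrm{Ex}(S)\ge8\eta\omega$. The commodity calls *Raise*, adds $4\eta^2$ to $A$, and refreshes the live edges that are returned.

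*Price step.* This applies to a resource $r$ with $\sum_{e\in r}a(e)\sum_iy_i(e)>u_r$. The price of every $e\in r$ is raised by $a(e)z$. Here $z\ge0$ is the least value for which some commodity has paid exactly $\eta$ on one of its live edges $e\in r$ since its last refresh of $e$. That commodity refreshes that edge, with ties broken arbitrarily. Such a $z$ exists because some $e\in r$ with $a(e)>0$ has a positive reservation.

After every update and every step, each commodity with $A\ge M$ starts a new epoch. We say that its old epoch has *expired*.

**Analysis of the algorithm** We first show that the algorithm is correct when it stops. We then bound the number of steps.

**Theorem 3.2** If no step applies, the reservations form an $\epsilon$-solution.

*Proof:* The reservations obey the capacities because no price step applies. Fix a commodity. Since no cut step applies, Theorem 2.1 gives
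$$\mathrm{Ex}(S')\le8\alpha\eta\,w(\partial S')=\gamma\,w(\partial S')$$
for every set $S'$. The excesses sum to zero. By the max-flow min-cut theorem, there is a signed flow $g$ on $H$ with $|g(e)|\le\gamma w(e)$ such that $x+g$ has no excess.

On a live edge,
$$-\gamma\delta\le(1-\gamma)w(e)-\delta\le x(e)+g(e)\le(1+\gamma)w(e).$$
On any other edge, $|x(e)+g(e)|\le\gamma\delta$. Replace $x+g$ by zero wherever it is negative or the edge is not live. This changes the vector by at most $\theta=2m\gamma\delta$ in $\ell_1$ norm.

The net outflows of the resulting vector therefore differ from those of an $s$–$t$ flow of value $1-\delta$ by a vector whose positive and negative parts each sum to at most $\theta$. Decompose it into cycles and into paths that lead from nodes of positive net outflow to nodes of negative net outflow. The paths not starting at $s$ carry at most $\theta$, and so do the paths not ending at $t$. Remove both kinds.

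We have $\delta+2\theta\le m\delta$. So what remains is an $s$–$t$ flow $f'$ on the live edges, of value at least $1-m\delta$, with
$$(1-\gamma)w(e)-m\delta\le f'(e)\le(1+\gamma)w(e).$$
Let $f=df'/((1+\gamma)(1+4\gamma))$. Since $m\delta=\gamma^3/m^2$, the value of $f$ is at least $(1-6\gamma)d$, and
$$(1-2\gamma)y(e)-\epsilon d/m^2\le f(e)\le y(e).\qquad∎$$

**Remark:** The proof gives value $(1-\epsilon/2)d_i$. Round $y_i$ down to multiples of $\epsilon d_i/(2m)$ and compute a maximum flow with these capacities [9]. This produces an exactly conserved flow of value at least $(1-\epsilon)d_i$ within the reservation, in $m^{1+o(1)}$ time and without involving any other commodity.

Now fix an epoch. Let $\Pi$ be the total paid in it so far, whether or not it has been entered in the account. Let $J$ be the number of its cut steps. Its *spending* is
$$W=\Pi+4\eta^2J.$$

**Lemma 3.3** At all times $A\le W\le M+m\le2M$. For every live edge, also while prices or heights are being raised,
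$$c(e)\le2/\delta\qquad\text{and}\qquad|\psi(\ell(e))-w(e)|\le4\eta\,w(e).$$

*Proof:* The amount paid on an edge and not yet entered never exceeds $\eta$. Hence $A\le W\le A+\eta m$. Before each step $A<M$. Refreshing does not change $W$, and a cut step adds $4\eta^2$ to it. Therefore $W\le M+\eta m+4\eta^2\le M+m$.

Since the last refresh of a live edge $e$, its charge has grown by at most $\eta/w(e)\le1/\delta$. The charge was below $1/\delta$ at that refresh, so $c(e)\le2/\delta$.

Between steps, the height difference across $e$ is within $\eta/w(e)$ of its value at the last refresh, since otherwise *Raise* would have returned $e$. A cut step in progress changes it further only if $e\in\partial S$, and then by at most $\eta/\omega\le\eta/w(e)$. Thus $\ell(e)$ has moved by at most $3\eta/w(e)$. The function $1/\psi$ is 1-Lipschitz, so $1/\psi(\ell(e))$ lies between $(1-3\eta)/w(e)$ and $(1+3\eta)/w(e)$. The claim follows because $\eta\le1/12$. ∎

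The next theorem says that a commodity can spend a lot only if every surviving path has become expensive.

**Theorem 3.4** Let $P$ be an $s$–$t$ path whose edges were present at the start of the epoch and have not been deleted. Then
$$c(P)\ \ge\ (1-\gamma/2)\,W-\gamma M.$$

*Proof:* If $P$ contains a retired edge, that edge was retired because of its charge. Then $c(P)\ge1/\delta\ge2M\ge W$. So assume that all edges of $P$ are live.

Let $\phi(\ell)=\int_0^\ell(\psi(z)-\delta)\,dz$. This function is nondecreasing. It equals $(1-\delta)\ell$ for $\ell\le1$, and it equals $\lambda$ for $\ell\ge1/\delta$. Consequently, for all real $\ell$,
$$\phi(\ell)\le\lambda\qquad\text{and}\qquad\phi(\ell)\le\lambda+(1-\delta)\ell. \tag{2}$$
Consider the potential
$$\Phi=(1-\delta)\big(h(s)-h(t)\big)+\sum_{e\text{ live}}\phi(\ell(e))+\lambda\cdot(\text{number of retired edges}).$$
Apply the second inequality of (2) to the edges of $P$, and the first to all other live edges. The slacks on $P$ sum to $c(P)-h(s)+h(t)$, so
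$$\Phi\le m\lambda+c(P). \tag{3}$$

We now bound $\Phi$ from below. It is zero at the start of the epoch. A refresh changes it only by retiring an edge, and by (2) this cannot decrease it.

While the charge of a live edge grows, $\Phi$ grows at the rate
$$\psi(\ell(e))-\delta\ \ge\ (1-4\eta)w(e)-\delta$$
per unit of charge, by Lemma 3.3. Each of the at most $m$ edges collects a charge of at most $2/\delta$ while it is live. So the price steps together raise $\Phi$ by at least $(1-4\eta)\Pi-2m$.

While the heights in $S$ rise, the derivative of $\Phi$ is the excess that $S$ would have if each live edge carried $\psi(\ell(e))-\delta$ in place of $x(e)$. By Lemma 3.3, this is at least
$$\mathrm{Ex}(S)-4\eta\,w(\partial S)\ \ge\ 4\eta\omega.$$
The heights rise by $\eta/\omega$, so each cut step raises $\Phi$ by at least $4\eta^2$.

Altogether $\Phi\ge(1-4\eta)W-2m$. Combine this with (3), and use $4\eta\le\gamma/2$ and $m(\lambda+2)=\gamma M$. ∎

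To compare the algorithm with a schedule, we let the schedule pay the same prices. In a price step that follows update $j$, its commodity $i$ pays $d_i\sum_P\mu_i^j(P)\,\Delta p(P)$, where $\Delta p(P)$ is the total price increase along $P$.

**Lemma 3.5** In every price step, the algorithm's commodities together pay at least $1+4\gamma$ times what the schedule's commodities pay.

*Proof:* The schedule obeys the capacity of $r$, so it pays at most $zu_r$. The algorithm pays
$$z\sum_{e\in r}a(e)\sum_{i:\ e\text{ live for }i}d_iw_i(e)=(1+4\gamma)\,z\sum_{e\in r}a(e)\sum_iy_i(e)\ \ge\ (1+4\gamma)\,zu_r.\qquad∎$$

**Theorem 3.6** Suppose that a schedule with rerouting $R$ exists, and let $Z=\gamma MK+2MR$. Then the algorithm performs at most $Z/\eta^2$ steps and starts at most $2K+2R/\gamma$ epochs.

*Proof:* We prove the bounds for an arbitrary finite prefix of the execution, which also shows that the algorithm terminates. Epochs that are still running are cut off at the end of the prefix.

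Consider an epoch of commodity $i$. Let $j_0$ be the last update before it starts. Let $j_1\ge j_0$ be the last update before it ends, not counting the removal of $i$. Let $\rho$ be the contribution of commodity $i$ to $R$ in updates $j_0+1,\dots,j_1$. Let $q$ be what commodity $i$ of the schedule pays during the epoch.

Put $\nu(P)=\min_{j_0\le j\le j_1}\mu_i^j(P)$. The difference $\mu_i^{j_0}(P)-\nu(P)$ is at most the total decrease of $\mu_i^j(P)$ over these updates. Hence $\sum_P\nu(P)\ge1-\rho$.

A path with $\nu(P)>0$ exists throughout the epoch, so Theorem 3.4 applies to it. Let $X=\max\{0,(1-\gamma/2)W-\gamma M\}$, and note that $X\le2M$. With charges taken at the end of the epoch,
$$q\ \ge\ \sum_P\nu(P)\,c(P)\ \ge\ (1-\rho)X\ \ge\ (1-\gamma/2)W-\gamma M-2M\rho. \tag{4}$$

Let $N$ be the number of epochs, and let $\bar q,\bar W,\bar\Pi,\bar J$ denote sums over all epochs. We use three facts.

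- Each term of $R$ belongs to at most one epoch, so the values $\rho$ sum to at most $R$.
- Every epoch either is the first of its commodity or follows an expired epoch, which has $W\ge M$. Hence $N\le K+\bar W/M$.
- By Lemma 3.5 and $\gamma\le1/12$, we have $\bar q\le\bar\Pi/(1+4\gamma)\le(1-3\gamma)\bar\Pi$.

Summing (4) now gives
$$(1-\gamma/2)\bar W\ \le\ (1-3\gamma)\bar\Pi+\gamma MK+\gamma\bar W+2MR.$$
Substituting $\bar W=\bar\Pi+4\eta^2\bar J$, we obtain
$$\gamma\bar\Pi+2\eta^2\bar J\le Z. \tag{5}$$

Each price step enters in some account a payment of $\eta$ that had not been entered before. So there are at most $\bar\Pi/\eta$ price steps. By (5), the number of steps is at most
$$\frac{Z}{\gamma\eta}+\frac{Z}{2\eta^2}\le\frac{Z}{\eta^2}.$$
Inequality (5) also gives $\bar W\le Z/\gamma$. Therefore $N\le K+Z/(\gamma M)=2K+2R/\gamma$. ∎

*Proof of Theorem 3.1:* A schedule exists because every instance is feasible. Apply Theorem 3.6 to one with $R=R^*$. We have $Z=m(\lambda+2)(K+2R^*/\gamma)$, $\lambda=O(\log m)$ and $1/\eta=m^{o(1)}/\epsilon$. So there are $m^{1+o(1)}(K\epsilon^{-2}+R^*\epsilon^{-3})$ steps and $O(K+R^*/\epsilon)$ epochs. Theorem 5.1 turns these counts into the stated time, and Theorem 3.2 gives correctness. ∎

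## 4 Flow Without a Feasibility Guarantee

We first show that an infeasible instance cannot make the algorithm run forever.

**Theorem 4.1** For arbitrary updates, the algorithm can be made to answer each update either with an $\epsilon$-solution, or by correctly reporting that the instance is infeasible and stopping. Each update adds at most $km^{1+o(1)}\epsilon^{-4}\log(2k)$ to the bound on the total time. Theorem 3.1 still applies as long as all instances have been feasible.

*Proof:* Suppose that the current instance is feasible, and let a fixed feasible flow pay the prices. Consider any initial part of the steps that follow the update. Let $N\ge2k$ be the number of epochs that are running at some time in this part.

At least $N-2k$ of these epochs both start and expire within it. By Theorem 3.4, the fixed flow pays at least $(1-3\gamma/2)M$ during each of them. By Lemma 3.3 and (1), the algorithm pays at most $(1+\gamma/2)M$ in each of the $N$ epochs. Lemma 3.5 gives
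$$(1+\gamma/2)N\ \ge\ (1+4\gamma)(1-3\gamma/2)(N-2k)\ \ge\ (1+2\gamma)(N-2k).$$
Hence $N<2k/\gamma$.

The algorithm may therefore report infeasibility as soon as $N$ reaches $2k/\gamma$. By Lemma 3.3, an epoch accounts for $O(M/\eta^2)=m^{1+o(1)}\epsilon^{-3}$ steps. Theorem 5.1 gives the time bound. ∎

If the network only deteriorates, the algorithm can find the budget, or the attainable fraction of the demands, by itself.

**Theorem 4.2** Consider a network with $m$ edges and $k$ commodities whose capacities, costs and demands are integers that stay in $[1,U]$. Suppose that each of $Q$ updates deletes an edge, lowers a capacity or raises a cost. Each of the following can be maintained deterministically in total time
$$O(Q\log m)+km^{1+o(1)}\epsilon^{-3}\log(2k)\log(mkU).$$

(a) Reservations that obey the edge capacities and support a flow of value at least $(1-\epsilon)z^*d_i$ for every $i$. Here $z^*$ is the largest number for which the demands $z^*d_i$ are currently feasible.

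(b) As long as the demands are feasible, an $\epsilon$-solution whose cost is at most the current minimum cost of a feasible flow.

*Proof:* Fix a scale $z$ for the demands, or a budget $B$. Start the algorithm with accuracy $\epsilon/2$, insert the current edges and then the commodities, and pass on the subsequent updates. If the instance is feasible at some time, a flow that is feasible then was also feasible at all earlier times of the run. So $R^*=0$ up to that time.

Consequently, if the number of steps or of epochs exceeds the bound of Theorem 3.6 for $K=k$ and $R=0$, the current instance is infeasible. In that case we end the run. By Theorem 5.1, a run takes $km^{1+o(1)}\epsilon^{-2}\log(2k)$ time, plus $O(\log m)$ per update.

For (a), begin with $z=mU\ge z^*$. Whenever a run ends, multiply $z$ by $1-\epsilon/2$ and start another. Since $z^*$ never increases, $z\ge(1-\epsilon/2)z^*$ at all times, and this gives the guarantee. If every commodity has a path, then $z^*\ge1/(kU)$. So once a run with $z\le1/(kU)$ ends, $z^*=0$ and we stop.

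For (b), the minimum cost lies in $[1,mU^2]$ and never decreases. Begin with $B=1$, and multiply $B$ by $1+\epsilon/2$ whenever a run ends. Then $B$ is always at most $1+\epsilon/2$ times the minimum cost. Output the reservations divided by $1+\epsilon/2$. If a run with $B\ge mU^2$ ends, the demands are infeasible.

In both cases there are $O(\epsilon^{-1}\log(mkU))$ runs. ∎

With updates in both directions, tracking the minimum cost appears to be harder than keeping within a given budget. Triangle detection in graphs with $m$ edges is conjectured to require $m^{1+\Omega(1)}$ time [1].

**Theorem 4.3** Consider one commodity, unit capacities, costs in $\{0,1\}$, and edge insertions and deletions that keep the instance feasible. Let $R^{\mathrm{opt}}$ be the least rerouting of a schedule that has minimum cost after every update. Suppose that some algorithm approximates the minimum cost within a finite factor after every update, in total time $(Q+m+mR^{\mathrm{opt}})m^{o(1)}$. Then triangles can be detected in $m^{1+o(1)}$ time.

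*Proof:* Given an undirected graph, create nodes $s$ and $t$, and two copies $v',v''$ of each node $v$. For each ordered pair $(u,v)$ of adjacent nodes, add an edge from $u'$ to $v''$ of cost 0. Add an edge from $s$ to $t$ of cost 1, and then a unit demand from $s$ to $t$.

For each node $v$ in turn, insert edges of cost 0 from $s$ to $u'$ and from $u''$ to $t$ for all neighbors $u$ of $v$, and then delete them again. The minimum cost becomes 0 during this phase exactly when $v$ lies in a triangle. Otherwise it stays 1.

Stop the first time it is 0. Until that update the direct edge is optimal, so $R^{\mathrm{opt}}\le1$. The number of updates is $O(m)$. ∎

## 5 Implementation of a single step

A price step can change the prices of many edges, and each price affects up to $k$ commodities. We must therefore avoid touching any edge or commodity that is not refreshed.

**Theorem 5.1** An execution with $Q$ updates, $N$ epochs and $T$ steps can be carried out in time
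$$O(Q\log m)+(Nm+T)\,m^{o(1)}\log(2k).$$

*Proof:* Each resource $r$ stores a number $z_r$, the sum of the values $z$ in its price steps. Each edge $e\in r$ stores an offset $o(e)$ such that $p(e)=o(e)+a(e)z_r$. Each edge also stores its total reservation, and each resource stores its load. We keep a list of the overloaded resources and a list of the commodities to which a cut step applies.

For each edge $e$ that is live for commodity $i$, we store the price at the start of the epoch and the price at the last refresh. We also store an *alarm*, equal to the latter price plus $\eta/(d_iw_i(e))$. The edge keeps its alarms in a heap. The resource keeps a heap of those of its edges that have $a(e)>0$ and at least one alarm. The key of such an edge is the value of $z_r$ at which its price reaches its smallest alarm.

A price step sets $z_r$ to the smallest key and refreshes the corresponding pair. A refresh reads one price and two heights. It makes $O(1)$ calls to the data structure of Theorem 2.1 and $O(1)$ heap operations, and it adjusts one load.

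Inserting an edge, changing a capacity or changing a coefficient takes $O(\log m)$ time and touches no commodity. In the last case the offset is adjusted so that the price stays the same. Deleting an edge takes $O(\log m)$ time, plus one refresh for each commodity for which the edge is live. That refresh retires the edge, so an epoch has at most $m$ refreshes of this kind. Starting or ending an epoch takes $O(m)$ heap operations, and starting one also takes one initialization.

Consider an epoch with $J$ cut steps in which $T'$ price steps end with a refresh by this commodity. By Theorem 2.1, it has at most $m+T'+(m+J)m^{o(1)}$ refreshes. By Lemma 3.3, this number is polynomial in $m$. The weights lie in $[\delta,1]$ and the excesses are $O(m)$, so the time bound of Theorem 2.1 applies. The epoch takes $(m+T'+J)m^{o(1)}\log(2k)$ time. Summing over the epochs proves the claim. ∎

For constant $\epsilon$, the dependence on $m$, $K$ and $R^*$ in Theorem 3.1 cannot be improved by more than the factor $m^{o(1)}\log(2k)$ when the solution is stored explicitly. The bound below also covers algorithms that store an exactly conserved flow.

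**Theorem 5.2** Let $\epsilon\le1/4$. For all $m\ge8$, $k\ge1$ and $L\ge0$, there is a feasible sequence of $O(m+k+L)$ updates with $K=k$ and $R^*=kL$ on which every algorithm that stores an $\epsilon$-solution explicitly writes $\Omega(m(K+R^*))$ entries.

*Proof:* Take two internally disjoint $s$–$t$ paths, each with $\lfloor m/2\rfloor$ edges of capacity $k$. Leave out the first edge of one of them, and add $k$ commodities of demand 1 from $s$ to $t$. Then repeat the following $L$ times: insert the missing edge, and delete the first edge of the other path. Every commodity must move completely in each repetition, so $R^*=kL$.

Consider a moment when one path is broken. On the intact path, $y_i(e)\ge3/4$ for every $i$ and $e$. On the broken path every flow is zero, so $y_i(e)\le\epsilon/(1-\epsilon)\le1/3$. Thus $\Omega(mk)$ entries are written at the start, and $\Omega(mk)$ more in each repetition. ∎
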